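# Genericity of the Slater condition in linear conic programs with rank-one structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dür, Jargalsaikhan and Still proved that almost every feasible linear conic program has a Slater point. Their argument lets the entire right-hand side vary, which excludes sparse and other structured problems. We treat any closed convex cone and any affine family in which each of $p$ parameters changes the data by rank one. For example, any chosen coefficients may vary while the others stay fixed. We show that, on an open set of full measure, the minimal face of every feasible instance is one of at most $2^p$ faces determined by the family alone. If the parameters are independent with densities at most $\varphi$, the probability that changing each by at most $\varepsilon$ can alter the feasibility status is at most $45p\varphi\varepsilon$. This bound does not depend on the cone or the fixed data, is optimal up to the constant, and has a version for discrete data. Both results can fail for a single parameter of rank two. For general $C^1$ families over full-dimensional cones, Slater's condition is equivalent almost everywhere to a transversality condition.

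**Keywords:** conic programs; Slater's condition; generic properties; structured perturbations

**Mathematics Subject Classification:** 90C25, 90C31

## 1 Introduction

We study linear conic problems whose data depend on a parameter $\theta\in\mathbb R^p$:

$$
\max\ c^Tx\quad\text{s.t.}\quad X(x,\theta):=B-\sum_{i=1}^n x_iA_i+\sum_{j=1}^p\theta_j\,q_j(x)\,E_j\in\mathcal K. \tag{$P_\theta$}
$$

Here $B,A_i,E_j\in\mathbb R^m$ are fixed and the functions $q_j:\mathbb R^n\to\mathbb R$ are affine. We call this a *rank-one family*, since $\theta_j$ multiplies a linear map of $(1,x)$ of rank at most one. The choice $q_j\equiv1$ moves $B$ in the direction $E_j$, and $q_j(x)=-x_i$ moves $A_i$. In particular, an arbitrary subset of the coefficients may be declared variable.

Slater's condition holds if $X(x,\theta)\in\operatorname{rint}\mathcal K$ for some $x$. Every instance has exactly one of four *statuses*:

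- it satisfies Slater's condition;
- it is *weakly feasible*, that is, feasible without a Slater point;
- it is *weakly infeasible*, that is, infeasible although $X(\mathbb R^n,\theta)$ has distance zero from $\mathcal K$;
- it is *strongly infeasible*, that is, this distance is positive.

Generic properties of conic programs were studied by Alizadeh, Haeberly and Overton [1] and by Pataki and Tunçel [13]. Dür, Jargalsaikhan and Still [8, Theorem 3.2] showed that, for any proper cone, the weakly feasible instances have measure zero; see also [9]. Quantitative results were obtained by Dunagan, Spielman and Teng [7] for linear programs under Gaussian perturbation of all coefficients, and by Amelunxen and Bürgisser [2] for arbitrary proper cones and standard Gaussian data.

A structured family, however, is usually a null set in the space of all data. Slater's condition often fails in such families [6], for instance when a diagonal entry of a semidefinite constraint is identically zero. Peña [14] and Lewis [10] characterized the distance to ill-posedness under block-structured perturbations. Spielman and Teng [16] proposed the study of random perturbations that preserve zeros, and Cheung and Cucker [5] analyzed them for linear equations. For semialgebraic data, genericity can be obtained from real algebraic geometry, as in [3], but that method does not apply to an arbitrary cone. We know of no earlier probability bound covering all cones and all patterns of variable coefficients.

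Our aim is to extend the theorem of [8] to every rank-one family and to make it quantitative. Theorem 3.2 shows that, generically, Slater's condition can fail only through one of finitely many faces which are known in advance. For independent random parameters, it also bounds the probability of being near a change of status. The bound has optimal order and involves only the concentration of the individual parameters. The Slater theorems of [8] are special cases (Section 3.2). Section 4 shows that the rank-one hypothesis cannot be dropped, and proves a weaker statement without it.

The proof in [8] uses the fact that the boundary of a convex set is a null set. When the $A_i$ vary, the feasible parameters no longer form a convex set. They form what we call a ratio set, and Section 2 gives the corresponding estimate for such sets.

Until the end of Section 3 we assume only the following.

**Assumption 1.1.** The set $\mathcal K\subseteq\mathbb R^m$ is nonempty, closed and convex, and $(P_\theta)$ is a rank-one family.

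## 2 Auxiliary results

We write $\mu$ for Lebesgue measure.

### 2.1 Ratio sets

**Definition 2.1.** For $\mathcal C\subseteq\mathbb R^p\times\mathbb R^p$, put

$$
R(\mathcal C):=\{\theta\in\mathbb R^p\mid \text{there is }(q,s)\in\mathcal C\text{ with }s_j=\theta_jq_j\text{ for all }j\}.
$$

We call $R(\mathcal C)$ a *ratio set* if $\mathcal C$ is convex and $\sigma$-compact.

Closed convex sets and relatively open convex sets are $\sigma$-compact. This property is preserved by finite intersections and by affine images and preimages. By taking convex hulls, every $\sigma$-compact convex set can be written as an increasing union of compact convex sets.

**Lemma 2.2.** *If $\mathcal C$ is compact and convex, then the complement of $R(\mathcal C)$ is a ratio set.*

*Proof.* We have $\theta\notin R(\mathcal C)$ if and only if the subspace $\{(q,s)\mid s_j=\theta_jq_j\text{ for all }j\}$ misses $\mathcal C$. By strong separation, this holds if and only if some linear functional vanishes on the subspace and is at least $1$ on $\mathcal C$. The functionals vanishing on the subspace are $(q,s)\mapsto\sum_j\lambda_j(s_j-\theta_jq_j)$. Hence the complement is $R(\mathcal C')$ for the closed convex set

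$$
\mathcal C'=\{(\lambda,\nu)\mid\langle\lambda,s\rangle-\langle\nu,q\rangle\ge1\text{ for all }(q,s)\in\mathcal C\}.\qquad\square
$$

Let $\prec$ be the strict lexicographic order on $\mathbb R^p$. For $J\subseteq\{1,\dots,p\}$, a *$J$-flat* is a set obtained by fixing the coordinates outside $J$. A point $z\in T$ is a *$J$-minimum* of $T\subseteq\mathbb R^p$ if it has a neighborhood in its $J$-flat which contains no $z'\in T$ with $z'\prec z$. Every point of $T$ is an $\emptyset$-minimum.

The next proof recovers convexity by fixing signs, a device familiar from interval linear systems [12].

**Lemma 2.3.** *Let $\mathcal C$ be convex, $k>0$, and $T=R(\mathcal C)\cap[-k,k]^p$. Then every $J$-flat contains at most $3^{|J|}$ $J$-minima of $T$.*

*Proof.* For each $J$-minimum $z$, choose $(q,s)\in\mathcal C$ with $s_j=z_jq_j$ for all $j$, and record $(\operatorname{sign}q_j)_{j\in J}\in\{-1,0,1\}^J$. Suppose that two $J$-minima $z'\prec z$ in the same flat, with witnesses $(q',s')$ and $(q,s)$, have the same record. For $0<\lambda<1$, put

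$$
(q^\lambda,s^\lambda):=(1-\lambda)(q,s)+\lambda(q',s')\in\mathcal C.
$$

We construct $z^\lambda$ with $s^\lambda_j=z_j^\lambda q_j^\lambda$ for all $j$.

- If $j\notin J$, then $z_j=z_j'$, and we take $z_j^\lambda=z_j$.
- If $j\in J$ and $q_j=q_j'=0$, then the $j$th coordinate of either point can be changed freely without leaving $R(\mathcal C)$. Minimality forces $z_j=z_j'=-k$, and we take $z^\lambda_j=-k$.
- Otherwise $q_j$ and $q_j'$ are nonzero and have the same sign. Then $z_j^\lambda:=s_j^\lambda/q_j^\lambda$ is a mean of $z_j$ and $z_j'$ with positive weights. It tends to $z_j$ as $\lambda\to0$.

Thus $z^\lambda$ lies in $T$ and in the given flat, and $z^\lambda\to z$. Each coordinate of $z^\lambda-z$ has the same sign as that of $z'-z$, so $z^\lambda\prec z$. This contradicts the minimality of $z$. $\square$

### 2.2 A volume bound

Estimating the neighborhood of a set by counting features of its sections goes back to Vitushkin; see [17]. We need a version without a factor that grows exponentially in $p$. Lexicographic minima provide one.

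**Lemma 2.4.** *Let $T\subseteq[0,1]^p$ be compact. Suppose that, for every $J$, each $J$-flat contains at most $3^{|J|}$ $J$-minima of $T$. Let $Q=\prod_j[-r_j,r_j]$ with all $r_j>0$. Then*

$$
\mu(T+Q)\le\mu(T)+\prod_{j=1}^p(1+6r_j)-1 .
$$

*Proof.* Let $M_J$ be the set of $J$-minima, and let $J^c$ be the complement of $J$. For $\omega\in\{-1,1\}^{J^c}$, let $M_{J,\omega}$ consist of those $z\in M_J$ with the following property. For each $i\notin J$, the point $z$ has a neighborhood in its $(J\cup\{i\})$-flat containing no $z'\in T$ with

$$
z'\prec z\quad\text{and}\quad\omega_i(z_i'-z_i)\ge0 .
$$

For fixed $\rho>0$, the points of $T$ having such a competitor within distance $\rho$ form a $\sigma$-compact set. The same holds for competitors in the definition of $M_J$. Hence $M_J$ and $M_{J,\omega}$ are Borel sets. The other sets used below, including the superlevel sets of the counting functions, are projections of Borel sets and therefore Lebesgue measurable.

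*Step 1: different sign vectors are almost never counted together.* For $t\in\mathbb R^{J^c}$, let $N_{J,\omega}(t)$ be the number of points of $M_{J,\omega}$ in the $J$-flat with fixed coordinates $t$.

If $z\in M_{J,\omega}\cap M_{J,\omega'}$ and $\omega_i\ne\omega_i'$, then $z\in M_{J\cup\{i\}}$. By hypothesis, the projection of $M_{J\cup\{i\}}$ to $\mathbb R^{J^c}$ meets each line in the $i$th coordinate direction in finitely many points. It is therefore a null set.

Consequently, for almost every $t$, the sum $\sum_\omega N_{J,\omega}(t)$ is at most the number of $J$-minima in the flat. It vanishes for $t\notin[0,1]^{J^c}$. Thus

$$
\sum_\omega\int N_{J,\omega}(t)\,dt\le
\begin{cases}\mu(T),&J=\emptyset,\\ 3^{|J|},&J\neq\emptyset.\end{cases}
\tag{2.1}
$$

When $J^c$ is empty, there is just one $t$ and one $\omega$, and integration means evaluation.

*Step 2: covering $T+Q$.* Let $u\in T+Q$, and let $z$ be the lexicographically smallest point of the nonempty compact set $T\cap(u+Q)$. Put

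$$
J=\{j\mid |u_j-z_j|<r_j\},
$$

and define $\omega$ by $u_i=z_i+\omega_ir_i$ for $i\notin J$. Every competitor in the definitions of $M_J$ and $M_{J,\omega}$ that is close enough to $z$ lies in $u+Q$. Hence $z\in M_{J,\omega}$.

It follows that $T+Q$ is covered by the sets

$$
U_{J,\omega}=\bigcup_{z\in M_{J,\omega}}\{u\mid |u_j-z_j|<r_j\ (j\in J),\ \ u_i=z_i+\omega_ir_i\ (i\notin J)\}.
$$

Fubini's theorem and a translation in the coordinates outside $J$ give

$$
\mu(U_{J,\omega})\le\Big(\prod_{j\in J}2r_j\Big)\int N_{J,\omega}(t)\,dt .
$$

Summing and using (2.1), we obtain $\mu(T+Q)\le\mu(T)+\sum_{J\ne\emptyset}\prod_{j\in J}6r_j$, which is the assertion. $\square$

### 2.3 The boundary of a ratio set

Let $\theta_1,\dots,\theta_p$ be independent real random variables, and let $\varepsilon_1,\dots,\varepsilon_p\ge0$. From now on we use the notation

$$
Q:=\prod_{j=1}^p[-\varepsilon_j,\varepsilon_j],\qquad
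\kappa_j:=\sup_{t\in\mathbb R}\ \mathbb P(t\le\theta_j\le t+\varepsilon_j),\qquad
\kappa:=\sum_{j=1}^p\kappa_j .
\tag{2.2}
$$

If every $\theta_j$ has a density bounded by $\varphi$ and $\varepsilon_j=\varepsilon$, then $\kappa\le p\varphi\varepsilon$.

**Proposition 2.5.** *Every ratio set $T$ satisfies*

$$
\mathbb P\big((\theta+Q)\cap\operatorname{bd}T\neq\emptyset\big)\le15\kappa .
$$

*Proof.* Assume first that all $\varepsilon_j$ are positive and that the distribution functions $\Phi_j$ of the $\theta_j$ are continuous and strictly increasing. Put $\beta=\prod_j(1+6\kappa_j)-1$. Write $T=R(\mathcal C)$, where $\mathcal C$ is the increasing union of compact convex sets $\mathcal C_k$. The compact sets $T_k=R(\mathcal C_k)\cap[-k,k]^p$ increase to $T$.

The map $\Phi=(\Phi_1,\dots,\Phi_p)$ is a homeomorphism onto $(0,1)^p$. It acts coordinatewise and preserves $\prec$, so it preserves $J$-minima. By Lemma 2.3, the set $\Phi(T_k)$ satisfies the hypothesis of Lemma 2.4.

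Moreover, $\Phi(\theta)$ is uniformly distributed, and $|a-b|\le\varepsilon_j$ implies $|\Phi_j(a)-\Phi_j(b)|\le\kappa_j$. Lemma 2.4 with $r_j=\kappa_j$ therefore gives $\mathbb P(\theta\in T_k+Q)\le\mathbb P(\theta\in T_k)+\beta$. Letting $k\to\infty$, we find

$$
\mathbb P(\theta\in T+Q)\le\mathbb P(\theta\in T)+\beta .
\tag{2.3}
$$

By Lemma 2.2, inequality (2.3) also applies to the sets $R(\mathcal C_k)^c$. These decrease to $T^c$, so

$$
\mathbb P(\theta\in T^c+Q)\le\lim_{k\to\infty}\mathbb P\big(\theta\in R(\mathcal C_k)^c\big)+\beta=\mathbb P(\theta\in T^c)+\beta .
$$

If $\theta+Q$ meets both $T$ and $T^c$, then $\theta$ lies in $(T+Q)\setminus T$ or in $(T^c+Q)\setminus T^c$. Hence

$$
\mathbb P(\theta+Q\text{ meets both }T\text{ and }T^c)\le\min\{1,\,2(e^{6\kappa}-1)\}\le15\kappa .
\tag{2.4}
$$

The last inequality follows from convexity on $[0,1/15]$ and $2(e^{2/5}-1)<1$.

In the general case, let $\theta'=\theta+\delta^2g$, where $\delta>0$ and $g$ is an independent standard Gaussian vector. Replace $\varepsilon_j$ by $\varepsilon_j+2\delta$, and call the resulting box $Q'$. Then (2.4) applies to $\theta'$ and $Q'$. Adding independent noise does not increase concentration, so the corresponding constants are at most

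$$
\kappa_j(\delta):=\sup_t\mathbb P(t\le\theta_j\le t+\varepsilon_j+2\delta).
$$

If $\theta+Q$ contains a boundary point of $T$ and $\|g\|_\infty\le1/\delta$, then $\theta'+Q'$ contains a neighborhood of that point. The probability in the proposition is thus at most

$$
15\sum_j\kappa_j(\delta)+\mathbb P(\|g\|_\infty>1/\delta).
$$

Lévy's concentration function is right-continuous, so this tends to $15\kappa$ as $\delta\to0$. $\square$

## 3 Genericity of Slater's condition

### 3.1 Rank-one families

For a nonempty convex set $C\subseteq\mathcal K$, let $\operatorname{face}(C)$ be the smallest face of $\mathcal K$ containing $C$. We have $\operatorname{rint}C\subseteq\operatorname{rint}\operatorname{face}(C)$ by [15, Theorems 18.1 and 18.2].

Let $\mathcal F(\theta)\subseteq\mathbb R^n$ be the feasible set of $(P_\theta)$. The *minimal face* of a feasible instance is $\operatorname{face}(X(\mathcal F(\theta),\theta))$. Replacing $\mathcal K$ by this face gives an equivalent problem which satisfies Slater's condition [4]. A priori, each instance could require a different face.

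**Definition 3.1.** For $I\subseteq\{1,\dots,p\}$, put

$$
\mathcal X_I:=\{x\mid q_j(x)=0\text{ for all }j\notin I\},
$$

$$
\mathcal S_I:=\Big\{B-\sum_ix_iA_i\ \Big|\ x\in\mathcal X_I\Big\}+\operatorname{span}\{E_j\mid j\in I\}.
$$

If $\mathcal S_I\cap\mathcal K\ne\emptyset$, we call $F_I:=\operatorname{face}(\mathcal S_I\cap\mathcal K)$ a *structural face*. We also put

$$
I(\theta):=\{j\mid q_j(x)\ne0\text{ for some }x\in\mathcal F(\theta)\}.
$$

There are at most $2^p$ structural faces, and their definition does not involve $\theta$.

**Theorem 3.2.** *Under Assumption 1.1, there is an open set $\mathcal O\subseteq\mathbb R^p$, whose complement has measure zero, with the following properties.*

**(a)** *Feasibility and the index set $I(\theta)$ are locally constant on $\mathcal O$. For each $\theta\in\mathcal O$,*

- *either $(P_\theta)$ is infeasible,*
- *or its minimal face is $F_{I(\theta)}$. In this case Slater's condition holds if and only if $\mathcal S_{I(\theta)}$ meets $\operatorname{rint}\mathcal K$.*

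*Moreover, let $\theta_1,\dots,\theta_p$ be independent, with $Q$ and $\kappa$ as in (2.2).*

**(b)** *With probability at least $1-45\kappa$, all instances with parameters in $\theta+Q$ have the same status.*

**(c)** *With probability at least $1-15(2p+1)\kappa$, we have $\theta+Q\subseteq\mathcal O$. These instances are then all infeasible or all have the same minimal face.*

*Proof.* We first identify the relevant ratio sets. Write $q(x)=(q_1(x),\dots,q_p(x))$ and

$$
\mathcal C:=\Big\{(q(x),s)\ \Big|\ x\in\mathbb R^n,\ s\in\mathbb R^p,\ B-\sum_ix_iA_i+\sum_js_jE_j\in\mathcal K\Big\}.
$$

This set is convex and $\sigma$-compact, and $T_{\rm feas}:=R(\mathcal C)$ is the set of feasible parameters. Replacing $\mathcal K$ by $\operatorname{rint}\mathcal K$ shows that the set $T_{\rm Slater}$ of parameters satisfying Slater's condition is a ratio set. Intersecting $\mathcal C$ with an open half-space shows the same for

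$$
T_j^\pm:=\{\theta\mid\pm q_j(x)>0\text{ for some }x\in\mathcal F(\theta)\}.
$$

By strong separation, $(P_\theta)$ is strongly infeasible if and only if some $Y$ satisfies $\langle Y,X(x,\theta)\rangle\le\langle Y,Z\rangle-1$ for all $x$ and all $Z\in\mathcal K$. Consider the closed convex set of pairs $(Y,s)$ with

$$
\Big\langle Y,B-\sum_ix_iA_i\Big\rangle+\sum_js_jq_j(x)\le\langle Y,Z\rangle-1\qquad(x\in\mathbb R^n,\ Z\in\mathcal K).
$$

Let $\mathcal C'$ be its image under $(Y,s)\mapsto((\langle Y,E_j\rangle)_j,s)$. The strongly infeasible parameters form the ratio set $T_{\rm inf}:=R(\mathcal C')$.

A box is connected. If it misses the boundaries of $T_{\rm feas}$, $T_{\rm Slater}$ and $T_{\rm inf}$, the status is therefore constant on it. Proposition 2.5 proves (b).

Let $\mathcal O$ be the complement of the union of the boundaries of the $2p+1$ sets $T_{\rm feas}$ and $T_j^\pm$. It is open, and membership in each of these sets is locally constant on $\mathcal O$. Hence so are feasibility and $I(\theta)$. Proposition 2.5 gives the probability bound in (c). Taking $\theta$ Gaussian and $Q=\{0\}$ shows that $\mathcal O$ has full measure.

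It remains to identify the minimal face. Let $\theta\in\mathcal O$ be feasible, and put

$$
I=I(\theta),\qquad\mathcal A=X(\mathcal X_I,\theta),\qquad C=\mathcal S_I\cap\mathcal K.
$$

By definition, $\mathcal F(\theta)\subseteq\mathcal X_I$ and

$$
\mathcal S_I=\mathcal A+\operatorname{span}\{E_j\mid j\in I\}.
\tag{3.1}
$$

In particular, $X(\mathcal F(\theta),\theta)=\mathcal A\cap C$. We claim that $\mathcal A$ meets $\operatorname{rint}C$.

Suppose not. An affine set disjoint from a nonempty relatively open convex set lies in a hyperplane which has the latter strictly on one side [15, Theorem 11.2]. So there are $Y$ and $\alpha$ with

$$
\langle Y,\cdot\rangle=\alpha\ \text{ on }\mathcal A,\qquad\langle Y,\cdot\rangle>\alpha\ \text{ on }\operatorname{rint}C .
$$

Then $\langle Y,\cdot\rangle\ge\alpha$ on $C$. By (3.1), $\langle Y,E_j\rangle\ne0$ for some $j\in I$. Choose a sign $\sigma$ with $\theta\in T_j^\sigma$, and put

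$$
\theta'=\theta-\delta\sigma\operatorname{sign}\langle Y,E_j\rangle\,e_j ,
$$

where $e_j$ is the $j$th unit vector. Since $\theta\in\mathcal O$, for small $\delta>0$ we have $\theta'\in T_j^\sigma$ and $I(\theta')=I$. Hence there is $x'\in\mathcal F(\theta')\subseteq\mathcal X_I$ with $\sigma q_j(x')>0$. The point $X(x',\theta')$ lies in $C$, but

$$
\langle Y,X(x',\theta')\rangle=\alpha-\delta\,|\langle Y,E_j\rangle|\,|q_j(x')|<\alpha .
$$

This contradiction proves the claim.

Thus $X(\mathcal F(\theta),\theta)$ lies in $F_I$ and meets $\operatorname{rint}F_I$, so $F_I$ is the minimal face. Slater's condition is equivalent to $F_I=\mathcal K$, and hence to $C\cap\operatorname{rint}\mathcal K\ne\emptyset$. This proves (a) and the last sentence of (c). $\square$

**Remark 3.3.** Part (b) is optimal up to the constant. Take $\mathcal K=\mathbb R^p_+$, $X(x,\theta)=\theta$, $\theta$ uniform on $[0,1]^p$, and $\varepsilon_j=\varepsilon<1$. Then $\kappa=p\varepsilon$, and the status changes within $\theta+Q$ with probability $1-(1-\varepsilon)^p\ge\kappa-\kappa^2/2$.

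The same sets give a necessary and sufficient criterion for Slater's condition itself to be generic.

**Corollary 3.4.** *Let $N$ be the set of weakly feasible parameters of a rank-one family. Then $N$ has measure zero if and only if it has empty interior. In that case, independent parameters satisfy*

$$
\mathbb P\big((\theta+Q)\cap\operatorname{cl}N\ne\emptyset\big)\le30\kappa .
\tag{3.2}
$$

*Proof.* A point of $N=T_{\rm feas}\setminus T_{\rm Slater}$ which lies on the boundary of neither set is an interior point of $N$. If there are no such points, then $\operatorname{cl}N\subseteq\operatorname{bd}T_{\rm feas}\cup\operatorname{bd}T_{\rm Slater}$, and Proposition 2.5 gives (3.2). The choice of Gaussian $\theta$ and $Q=\{0\}$ gives $\mu(N)=0$. The converse is clear. $\square$

### 3.2 Problems in standard form

Let $\mathcal K$ be a proper cone, that is, closed, convex, pointed and full-dimensional. The primal and dual constraints in standard form are

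$$
\text{(P)}\quad B-\sum_ix_iA_i\in\mathcal K,\qquad\qquad
\text{(D)}\quad\langle A_i,Y\rangle=c_i\ \ (i=1,\dots,n),\quad Y\in\mathcal K^*.
$$

**Corollary 3.5.** *Suppose that each parameter $\theta_j$ either is added to one entry of $c$, or adds $\theta_jE_j$ to one of $B,A_1,\dots,A_n$. Then the weakly feasible parameters form a null set and satisfy (3.2)*

1. *for (P), if the span of the directions in which $B$ varies meets $\operatorname{int}\mathcal K$;*
2. *for (D), if all entries of $c$ vary.*

*Proof.* The primal family has rank one. Adding a small interior vector of $\mathcal K$ to $B$ turns any feasible point into a Slater point. Hence $N$ has empty interior.

Write (D) as $\big(Y,(\langle A_i,Y\rangle-c_i)_i\big)\in\mathcal K^*\times\{0\}$. A parameter in $A_i$ contributes $\theta_j\langle E_j,Y\rangle(0,e_i)$, and one in $c_i$ contributes $-\theta_j(0,e_i)$. This is again a rank-one family. If $Y$ is feasible and $Y_0\in\operatorname{int}\mathcal K^*$, then for every $\delta>0$ the point $Y+\delta Y_0$ is a Slater point for the right-hand sides $c_i+\delta\langle A_i,Y_0\rangle$. Again $N$ has empty interior.

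In both cases Corollary 3.4 applies. $\square$

Letting all coefficients vary gives Theorems 3.2 and 3.3 of [8]. Under the assumptions of Corollary 3.5, estimate (3.2) also covers situations which a measure-zero statement does not reach.

- *Integer data.* Among the parameters in $\{-H,\dots,H\}^p$, the weakly feasible ones form a fraction of at most $30p/(2H+1)$.
- *Relative perturbations.* Let the variable coefficients be $a_j(1+\sigma g_j)$, with $a_j\ne0$, $\sigma>0$ and independent standard Gaussians $g_j$. The probability that further changes of at most $\varepsilon|a_j|$ can produce a weakly feasible instance is at most $30p\varepsilon/(\sigma\sqrt{2\pi})\le12p\varepsilon/\sigma$.

### 3.3 Sparse semidefinite programs

For a semidefinite constraint with a prescribed zero pattern, the structural faces can be written down.

**Corollary 3.6.** *Consider $B-\sum_ix_iA_i\succeq0$ with symmetric $k\times k$ matrices. Suppose that each entry on or above the diagonal is either fixed at zero or is a separate parameter. For every feasible instance in an open set of full measure, there is $V\subseteq\{1,\dots,k\}$ such that all feasible slack matrices vanish outside $V\times V$, and one of them is positive definite on $V\times V$.*

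*Proof.* The fixed part of the data is zero, and each $E_j$ is the symmetric indicator matrix of one entry. Thus a nonempty $\mathcal S_I$ equals $\operatorname{span}\{E_j\mid j\in I\}$. Put $V=\{a\mid e_ae_a^T\in\mathcal S_I\}$.

A positive semidefinite matrix in $\mathcal S_I$ has zero diagonal outside $V$, so it vanishes outside $V\times V$. Also $\sum_{a\in V}e_ae_a^T\in\mathcal S_I$. Hence $F_I$ is the cone of positive semidefinite matrices supported on $V\times V$. Now apply Theorem 3.2(a). $\square$

## 4 Other families

### 4.1 A parameter of rank two

**Example 4.1.** Let $D\subseteq[0,1]$ be compact and nowhere dense, with $\mu(D)>0$. Let $\mathcal K\subseteq\mathbb R^3$ be the proper cone generated by the points $(1,s,s^2)$ with $s\in D$. For $x,\theta\in\mathbb R$, put

$$
X(x,\theta)=(2,x,0)+\theta\,(0,1,2x).
$$

Here $\theta$ multiplies a map of rank two. The vector $Y_\theta=(\theta^2,-2\theta,1)$ satisfies

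$$
\langle Y_\theta,X(x,\theta)\rangle=0,\qquad\langle Y_\theta,(1,s,s^2)\rangle=(s-\theta)^2 .
$$

Since $X(x,\theta)\ne0$, feasibility forces $\theta\in D$ and $X(x,\theta)\in\mathbb R_+(1,\theta,\theta^2)$. Conversely, $x=\theta$ is feasible for $\theta\in D$.

Hence the instance is weakly feasible for $\theta\in D$ and infeasible otherwise, and the minimal faces are pairwise distinct. For $\theta$ uniform on $[0,1]$ and any $\varepsilon>0$, the status changes within distance $\varepsilon$ with probability at least $\mu(D)$. So all parts of Theorem 3.2, as well as Corollary 3.4, fail for this family.

### 4.2 Transversal families

Let $\mathcal K$ be a full-dimensional closed convex cone, and let

$$
X(x,\theta)=B(\theta)-\sum_ix_iA_i(\theta),
$$

where $B$ and the $A_i$ are $C^1$ functions on an open subset of $\mathbb R^p$. We call the family *transversal* at $\theta$ if there are a feasible $x$ and vectors $h\in\mathbb R^n$, $\tau\in\mathbb R^p$ with

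$$
X(x+h,\theta)+\sum_j\tau_j\frac{\partial X}{\partial\theta_j}(x,\theta)\in\operatorname{int}\mathcal K .
\tag{4.1}
$$

Slater's condition implies this, with $\tau=0$. The converse holds generically, with no smoothness assumption on the cone. The comparison of two instances in the proof is the one used by Milgrom and Segal [11] in their envelope theorem for saddle points.

**Theorem 4.2.** *The parameters at which such a $C^1$ family is transversal but violates Slater's condition lie in countably many Lipschitz hypersurfaces. In particular, they form a null set.*

*Proof.* Let $\Gamma$ be the set of triples $(\theta,x,Y)$ such that

$$
X(x,\theta)\in\mathcal K,\qquad Y\in\mathcal K^*,\qquad\langle Y,X(\cdot,\theta)\rangle\equiv0,\qquad\eta:=\nabla_\theta\langle Y,X(x,\theta)\rangle\ne0.
$$

If a feasible instance violates Slater's condition, separation gives a nonzero $Y\in\mathcal K^*$ with $\langle Y,X(\cdot,\theta)\rangle\equiv0$. Pairing (4.1) with $Y$ gives $\langle\eta,\tau\rangle>0$. So every parameter in question occurs in $\Gamma$.

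Any two triples $(\theta,x,Y)$ and $(\theta',x',Y')$ in $\Gamma$ satisfy

$$
\langle Y,X(x',\theta')-X(x',\theta)\rangle=\langle Y,X(x',\theta')\rangle\ge0 .
$$

Fix a triple in $\Gamma$, with gradient $\eta_0$. If the two triples are close enough to it, the mean value theorem yields $\langle\eta_0,\theta'-\theta\rangle\ge-\frac12\|\eta_0\|\,\|\theta'-\theta\|$. Exchanging them gives

$$
|\langle\eta_0,\theta'-\theta\rangle|\le\tfrac12\|\eta_0\|\,\|\theta'-\theta\| .
$$

The parameters occurring in this neighborhood therefore lie on the graph of a Lipschitz function over $\eta_0^\perp$. Countably many such neighborhoods cover $\Gamma$. $\square$

## 5 Conclusion

In a rank-one family over any closed convex set, almost every feasible instance satisfies Slater's condition after restriction to one of finitely many structural faces. This face and the feasibility status are locally constant on an open set of full measure. For independent parameters, the probability of a nearby change of status is at most $45\kappa$, which is the best possible order.

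Two questions remain open. We do not know whether the factor $2p+1$ is needed in the bound for a change of minimal face. We also give no efficient method for finding the index set $I(\theta)$, which selects the structural face of a given instance.
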